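# Acceleration by Normalized Momentum: Exact Rates and a Threshold at Half a Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** In normalized SGD, momentum is usually analyzed as a noise filter, and the resulting guarantees fall back to the $\epsilon^{-2}$ complexity of gradient descent as the noise vanishes. We ask whether a method whose steps all have the same length can also accelerate. For nonconvex functions with Lipschitz gradient and Hessian, we determine the exact noiseless complexity of normalized momentum with averaged output, for every fixed extrapolation coefficient $\zeta\ge0$. For $\zeta<1/2$, which includes plain normalized SGD with momentum, the complexity is $\Theta(\epsilon^{-11/6})$. The lower bound covers every constant step length and momentum parameter, and every averaging rule. For $\zeta\ge1/2$, the complexity is $\Theta(\epsilon^{-7/4})$, which is optimal among all first-order methods. The large coefficient used for implicit gradient transport gives only $\Theta(\epsilon^{-2})$. Finally, with $\zeta=1/2$ and a floor on the normalizing denominator, acceleration persists under heavy-tailed noise, using one sample per step.

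## 1. Introduction

Normalized stochastic gradient methods are a standard tool for the nonconvex problem
$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{\xi\sim\mathcal D}f(w;\xi),$$
where the goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f(w)\|\le\epsilon$. They remain effective when the gradient noise has infinite variance, as in the following model of Zhang et al. (2020).

**Assumption 1.** There are $\sigma\ge0$ and $p\in(1,2]$ such that, conditionally on the past, the stochastic gradient $g$ returned at a point $v$ satisfies $\mathbb Eg=\nabla f(v)$ and $\mathbb E\|g-\nabla f(v)\|^p\le\sigma^p$.

Sun, Liu and Yuan (2025) study how the rates of these methods depend on $\sigma$. All their bounds become the rate $T^{-1/2}$ of gradient descent at $\sigma=0$. This includes the bound for their accelerated scheme, which assumes a Lipschitz Hessian. Under that assumption, however, the optimal deterministic rate is $T^{-4/7}$. We determine whether this gap comes from the analysis or from the algorithms.

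### 1.1 Normalized Momentum Methods

We study the A-NSGD scheme of Sun et al. (2025), which originates in Cutkosky and Mehta (2020). Step 4 only records an average and does not affect the iterates.

> **Algorithm 1 (A-NSGD).** Parameters: $\gamma>0$, $0\le\theta<1$, $\zeta\ge0$.
> Initialization: $w^1=\bar v^0=w^0$, $m^0=0$. For $t=1,2,\dots$:
>
> 1. $v^t=w^t+\zeta(w^t-w^{t-1})$.
> 2. Sample $g^t$ at $v^t$ and set $m^t=\theta m^{t-1}+(1-\theta)g^t$.
> 3. $w^{t+1}=w^t-\gamma\,m^t/\|m^t\|$, with $0/0=0$.
> 4. $\bar v^t=\theta\bar v^{t-1}+(1-\theta)v^t$.

The choice $\zeta=0$ is normalized SGD with momentum (NSGD). The choice $\zeta=\theta/(1-\theta)$ is implicit gradient transport, and for it $\bar v^t=w^t$. These are the two values analyzed by Sun et al.

Their clipped variants, NSGDC and A-NSGDC, replace $g^t$ by $\mathrm{Clip}_h(g^t)=\min\{1,h/\|g^t\|\}g^t$, with $h\ge2(\|\nabla f(w^0)\|+L\gamma T)$. Here $L$ is the Lipschitz constant of $\nabla f$ and $T$ is the horizon. If $\sigma=0$ and $\zeta\le T$, this clipping is inactive, so our noiseless results cover these variants too.

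### 1.2 Questions and Main Results

A heavy ball accelerates by gathering speed, whereas Algorithm 1 always moves at speed $\gamma$. This suggests our first question.

- **Q1.** *Does momentum help a normalized method when there is no noise to filter?*

It does, although it falls short of the optimal rate. The complexity of NSGD is exactly $\Theta(\epsilon^{-11/6})$, which corresponds to the rate $T^{-6/11}$. The remaining free parameter is $\zeta$.

- **Q2.** *How much extrapolation is needed for the optimal rate?*

Exactly half a step is needed. Every fixed $\zeta<1/2$ has exponent $11/6$, and every fixed $\zeta\ge1/2$ has exponent $7/4$. The transport coefficient, which grows with the memory, loses the acceleration entirely.

- **Q3.** *Does the acceleration survive heavy-tailed noise?*

It does, provided that the denominator in Step 3 is kept above $\epsilon$.

**Table 1.** Noiseless complexity of Algorithm 1 under the best constant $\gamma$ and $\theta$. Earlier bounds are those of Cutkosky and Mehta (2020) and Sun et al. (2025). In the last row, the memory $1/(1-\theta)$ is at most the horizon.

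| Extrapolation | Earlier bound | This paper | Theorems |
|---|---|---|---|
| $\zeta=0$ (NSGD) | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-11/6})$ | 1, 2 |
| fixed $\zeta\in(0,1/2)$ | not analyzed | $\Theta(\epsilon^{-11/6})$ | 1, 2 |
| fixed $\zeta\ge1/2$ | not analyzed | $\Theta(\epsilon^{-7/4})$ | 3 |
| $\zeta=\theta/(1-\theta)$ | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ | 4 |

### 1.3 Contributions

- We prove that the unmodified NSGD iteration accelerates, and we give a matching lower bound (Q1).
- We identify $\zeta=1/2$ as the threshold for optimal acceleration. No restart, line search or negative-curvature step is needed (Q2).
- Under Assumption 1, we obtain the rate $T^{-4/7}+\sigma^{\frac{2p}{5p-3}}T^{-\frac{2p-2}{5p-3}}$ in expectation (Q3).

### 1.4 More Related Works

**Normalization under heavy-tailed noise.** Cutkosky and Mehta (2021) combine normalization, clipping and transport, and obtain the noise exponent $\frac{2p-2}{5p-3}$ up to logarithms. Hübler et al. (2025), Liu and Zhou (2025) and Sun et al. (2025) prove convergence without clipping. In these analyses, momentum does not improve the noiseless term.

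**Acceleration under second-order smoothness.** Carmon et al. (2017) obtained complexity $\tilde O(\epsilon^{-7/4})$, and Li and Lin (2023) removed the logarithm using restarts. Hermant et al. (2026) and Ushiyama and Sato (2026) give restart-free methods. Zhang et al. (2026), extending a deterministic result of Zhou, prove the matching lower bound for all first-order methods. Our use of an averaged output follows this literature, particularly Marumo and Takeda (2024) and Okamura et al. (2024).

The closest upper bound is due to Patitucci et al. (2025). Within the online-to-nonconvex framework of Cutkosky et al. (2023), they obtain $O(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2})$ under bounded variance. Their projected optimistic update takes two gradients per step, and one of them is evaluated half a step ahead. We owe to their work the half-step query and the cancellation of squared changes of direction. They also record an $O(\epsilon^{-11/6})$ upper bound for a simpler optimistic update. These results concern different algorithms from ours and do not show that half a step is necessary.

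**Cycles.** Lessard et al. (2016) and Goujaud et al. (2025) use cycles to obstruct the unnormalized heavy-ball method on strongly convex functions. Two-step oscillations of normalized gradient descent without momentum are known (Arora et al., 2022), including on the sloped valley that we use (arXiv:2612.12284). Our lower bound requires much longer oscillations, which must start from zero momentum and persist for the whole run.

**Notation.** Throughout,
$$\alpha=1-\theta,\qquad a=\tfrac12+\zeta,\qquad b=\tfrac12-\zeta,$$
$$u_t=\frac{w^t-w^{t+1}}\gamma,\qquad d_t=u_t-u_{t-1},\qquad M_t=\frac{m^t}\alpha,\qquad \rho_t=\|M_t\|.$$
In particular, $u_0=0$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend at most on the fixed value of $\zeta$.

## 2. Assumptions and Technical Novelty

### 2.1 Smoothness and the Stopping Rule

**Assumption 2.** The gradient of $f$ is $L$-Lipschitz, its Hessian is $H$-Lipschitz, and $f(w^0)-\inf f\le\Delta$, where $L,H,\Delta>0$.

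"Small $\epsilon$" means below a threshold depending only on $L,H,\Delta$ and the fixed $\zeta$. Terms written $o(\cdot)$ are uniform over this function class as $\epsilon\to0$. Put
$$\kappa=\frac{L}{\sqrt{H\epsilon}},\qquad R=\frac{\sqrt{\epsilon/H}}{2+4\zeta},\qquad t_0=1+\Big\lceil\frac2\alpha\ln\frac1\epsilon\Big\rceil .$$
In the noiseless case we stop at
$$\tau=\min\{t\ge t_0:\ \|m^t\|\le\epsilon/2\}.$$

### 2.2 Where the Exponents Come From

Earlier analyses bound $m^t-\nabla f(w^t)$ and then apply the descent lemma. Each step then loses order $L\gamma^2$, which forces $\gamma\lesssim\epsilon/L$. We instead treat $\gamma\rho_t$ as a kinetic energy. For a corrected function value $\Phi_t$, the total energy $V_t=\Phi_t+\gamma\rho_t$ satisfies
$$V_t-V_{t-1}\le-\gamma\|m^{t-1}\|+\frac\gamma2\Big[b\rho_t-a(\theta\rho_{t-1}-\zeta L\gamma)\Big]\|d_t\|^2+CH\gamma^3. \tag{1}$$

If $\zeta\ge1/2$, then $b\le0$. Turns dissipate energy until $\|m^t\|$ falls to order $\alpha L\gamma$.

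If $\zeta<1/2$, turns can create energy. We show that the gains cancel to leading order while $\|m^t\|\gtrsim\sqrt\alpha L\gamma$. This level is sharp, because there are self-sustaining oscillations of period about $\alpha^{-1/2}$ whose momentum stays above it.

Averaging requires $\gamma/\alpha\lesssim\sqrt{\epsilon/H}$. The two levels therefore allow $\gamma\asymp\epsilon^{3/4}$ and $\gamma\asymp\epsilon^{5/6}$, respectively. In each case the number of steps is of order $\Delta/(\gamma\epsilon)$.

## 3. Normalized Momentum Alone Accelerates

### 3.1 Upper Bound

**Theorem 1.** Let Assumption 2 hold, with $\sigma=0$ and $0\le\zeta<1/2$. Run Algorithm 1 with $1-\theta=c_0\kappa^{-2/3}$ and $\gamma=(1-\theta)R$, where $c_0>0$ is a sufficiently small absolute constant. For small $\epsilon$,
$$\|\nabla f(\bar v^\tau)\|\le\epsilon\qquad\text{and}\qquad \tau\le C\,\Delta L^{2/3}H^{1/6}\epsilon^{-11/6}.$$

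For NSGD, the output is an exponential moving average of the iterates, with the same parameter as the momentum.

### 3.2 Matching Lower Bound

Let $\mathcal K_T$ be the convex hull of $\{w^t,v^t:1\le t\le T\}$. It contains $\bar v^t$ for every $t\le T$, as well as every other average of the trajectory.

**Theorem 2.** Fix $\zeta\in[0,1/2)$ and $L,H,\Delta>0$. There is $c>0$, depending only on these numbers, with the following property. For small $\epsilon$, every $\gamma>0$ and every $\theta\in[0,1)$, there are $f$ and $w^0$ satisfying Assumption 2 for which Algorithm 1 with exact gradients has
$$\|\nabla f(w)\|>\epsilon\qquad\text{for all }w\in\mathcal K_T\text{ and all }T\le c\,\epsilon^{-11/6}.$$

Exact gradients satisfy Assumption 1, so this bound applies at every noise level.

## 4. Half a Step of Extrapolation Gives the Optimal Rate

### 4.1 Fixed Extrapolation

**Theorem 3.** Let Assumption 2 hold, with $\sigma=0$ and fixed $\zeta\ge1/2$. Run Algorithm 1 with $1-\theta=\kappa^{-1/2}$ and $\gamma=(1-\theta)R$. For small $\epsilon$,
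$$\|\nabla f(\bar v^\tau)\|\le\epsilon\qquad\text{and}\qquad\tau\le C\,\Delta L^{1/2}H^{1/4}\epsilon^{-7/4}.$$

For small $\epsilon$ and sufficiently large dimension, every randomized first-order method needs $\Omega(\Delta L^{1/2}H^{1/4}\epsilon^{-7/4})$ queries on this class (Zhang et al., 2026, Theorem 3.1). Thus Theorem 3 is optimal in all four parameters.

### 4.2 Implicit Gradient Transport

**Theorem 4.** Fix $L,H,\Delta>0$. There is $c>0$, depending only on these numbers, with the following property. Let $\epsilon$ be small, $\gamma>0$, $\theta\in[0,1)$, $\zeta=\theta/(1-\theta)$ and $1/(1-\theta)\le T\le c\,\epsilon^{-2}$. Then there are $f$ and $w^0$ satisfying Assumption 2, in dimension at most two, for which Algorithm 1 with exact gradients has $\|\nabla f\|>\epsilon$ on $\mathcal K_T$.

The term $T^{-1/2}$ in the accelerated bounds of Sun et al. (2025) is therefore unavoidable for their choice of $\zeta$.

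## 5. Acceleration under Heavy-Tailed Noise

With noise, a small momentum no longer certifies stationarity, so the method must continue through such steps. We replace Step 3 by
$$w^{t+1}=w^t-\gamma\frac{m^t}{\max\{\|m^t\|,\epsilon\}}=w^t-\frac\gamma\epsilon\,\mathrm{Clip}_\epsilon(m^t).\tag{2}$$
This agrees with Step 3 whenever $\|m^t\|\ge\epsilon$. The stochastic gradients themselves are not clipped.

**Theorem 5.** Let Assumptions 1 and 2 hold. Run Algorithm 1 with update (2) and
$$\zeta=\frac12,\qquad 1-\theta=\min\Big\{\frac1{2\sqrt\kappa},\Big(\frac\epsilon\sigma\Big)^{\frac p{p-1}}\Big\},\qquad\gamma=(1-\theta)\sqrt{\frac\epsilon H},\qquad T=\Big\lceil\frac\Delta{\gamma\epsilon}\Big\rceil,$$
where $\epsilon/0=\infty$. For small $\epsilon$, we have $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar v^t)\|\le C\epsilon$ with an absolute constant $C$, and
$$T=O\Big(\Delta L^{1/2}H^{1/4}\epsilon^{-7/4}+\Delta H^{1/2}\sigma^{\frac p{p-1}}\epsilon^{-\frac{5p-3}{2p-2}}\Big).$$

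In terms of $T$, the bound of Sun et al. for A-NSGDC has exponents $\frac12$ and $\frac{2p-2}{4p-1}$. Theorem 5 has exponents $\frac47$ and $\frac{2p-2}{5p-3}$. It thus combines the optimal noiseless term with the noise exponent of Cutkosky and Mehta (2021). At $p=2$ it recovers the complexity of Patitucci et al. (2025).

## 6. Concluding Remarks

Steps of constant length are compatible with optimal nonconvex acceleration. With a fixed extrapolation coefficient, normalized momentum has exponent $11/6$ below $1/2$ and exponent $7/4$ from $1/2$ onward.

Two questions remain open. Our lower bounds assume constant $\gamma$ and $\theta$, so they do not exclude faster time-varying schedules. We also do not know whether Theorem 5 holds without the floor in (2).

## Appendix A. Technical Lemmas

Lemmas 1–4 are proved in Appendix G. Lemmas 1 and 2 use only $\|u_t\|\le1$, so they also apply to update (2).

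**Lemma 1.** Under Assumption 2,
$$\Big\|\nabla f(\bar v^t)-\theta^t\nabla f(w^0)-\alpha\sum_{k=1}^t\theta^{t-k}\nabla f(v^k)\Big\|\le(1+2\zeta)^2\frac{H\gamma^2}{\alpha^2}.$$

**Lemma 2.** Under Assumption 2, put $A_t=\nabla^2f(w^t)$ and
$$\Phi_t=af(w^{t+1})+bf(w^t)-\tfrac12a(1-\zeta)\gamma^2\langle A_tu_t,u_t\rangle .$$
Then $|\Phi_t-f(w^t-a\gamma u_t)|\le CL\gamma^2$, and
$$\Phi_t-\Phi_{t-1}\le-\gamma\langle\nabla f(v^t),au_t+bu_{t-1}\rangle+\tfrac12a\zeta L\gamma^2\|d_t\|^2+CH\gamma^3 .$$

The next lemma supplies the cancellation behind Theorem 1. It plays the role of a modified energy in geometric numerical integration (Hairer et al., 2006).

**Lemma 3.** Let $M_0,\dots,M_n$ be arbitrary nonzero vectors, with $n\ge2$. Define
$$\rho_t=\|M_t\|,\quad u_t=M_t/\rho_t,\quad d_t=u_t-u_{t-1},\quad q_t=\rho_t-\rho_{t-1},$$
$$D_t=M_t-M_{t-1},\quad E_t=D_{t+1}-D_t.$$
Suppose that $\rho_t\ge\varrho\ge\ell>0$, $\|D_t\|\le K$ and $\|E_t\|\le\ell$. Then
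$$\sum_{t=1}^n\rho_{t-1}\|d_t\|^2\le4K+2\ell n,$$
and
$$3\sum_{t=1}^nq_t\|d_t\|^2\le\sum_{t=1}^{n-1}\langle E_t,d_t+d_{t+1}\rangle+CK+\frac C{\varrho^2}\Big(K^3+\ell K(\rho_0+\rho_n)+\ell^2\sum_{t=1}^{n-1}\rho_t\Big).$$

**Lemma 4.** Let $0\le\zeta<1/2$ and $n=\max\{1,\lfloor\sqrt{b/(2\alpha)}\rfloor\}$, so that $b/8\le\alpha n^2\le1$. For $t\in\mathbb Z$, define $\bar u_t=(-1)^j$ when $jn<t\le(j+1)n$. Set $\bar x_1=n/2$ and $\bar x_{t+1}=\bar x_t-\bar u_t$. Let $\bar X$ be the solution of
$$\bar X_t=\theta\bar X_{t-1}+\bar x_t-\zeta\bar u_{t-1},\qquad \bar X_{t+n}=-\bar X_t,$$
and put $W=\bar X_n$. Then
$$\zeta+\frac{bn}4\le W\le n,\qquad \bar X_k\ge W+\frac{(k-1)(n-k)}4\quad(1\le k\le n).$$
Consequently,
$$\sum_{k=1}^n\bar X_k^{-1}\le \frac{C\ln(2n)}n,\qquad \sum_{k=1}^n\bar X_k^{-2}\le \frac C{n^2}.$$

**Lemma 5** (Carmon et al., 2020, Lemmas 2–3; Arjevani et al., 2023, Lemma 2). For every $J\ge1$ there is a function $F_J:\mathbb R^J\to\mathbb R$, whose gradient and Hessian are Lipschitz with absolute constants, such that:

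- $F_J(0)-\inf F_J\le12J$ and $\|\nabla F_J(x)\|_\infty\le23$ for all $x$;
- $\|\nabla F_J(x)\|>1$ whenever $x_J=0$;
- if $|x_i|\le1/2$ for all $i\ge j$, then $\partial_iF_J(x)=0$ for all $i>j$.

## Appendix B. Proof of Theorem 1

**Step 1: facts shared with Theorem 3.** We have $\|\nabla f(w^0)\|\le\sqrt{2L\Delta}$ and $\theta^{t_0-1}\le\epsilon^2$. If $\tau<\infty$, Lemma 1 gives
$$\|\nabla f(\bar v^\tau)\|\le\epsilon/2+\epsilon^2\sqrt{2L\Delta}+\epsilon/4\le\epsilon.$$

Since $\gamma t_0=o(1)$, the points visited up to time $t_0+1$ lie within $o(1)$ of $w^0$. Lemma 2 and the identity $\gamma\rho_t=R\|m^t\|$ therefore give
$$\Phi_{t_0}-\Phi_T\le\Delta+o(1)\quad\text{for every }T,\qquad\gamma\rho_{t_0}=o(1).\tag{3}$$

If $M_{t-1}$ and $M_t$ are nonzero, the relation $\nabla f(v^t)=M_t-\theta M_{t-1}$ yields
$$\langle\nabla f(v^t),u_t\rangle=\rho_t-\theta\rho_{t-1}+\tfrac12\theta\rho_{t-1}\|d_t\|^2,$$
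$$\langle\nabla f(v^t),u_{t-1}\rangle=\rho_t-\theta\rho_{t-1}-\tfrac12\rho_t\|d_t\|^2.$$
Substituting these into Lemma 2 and using $a+b=1$ proves (1).

**Step 2: summing the energy inequality.** Suppose $t_0+2\le T<\tau$. Put
$$n=T-t_0,\qquad S=\alpha\sum_{t=t_0}^{T-1}\rho_t\ge\frac{n\epsilon}2.$$
We use the notation of Lemma 3 for $M_{t_0},\dots,M_T$, and unmarked sums run over $t_0<t\le T$. Since
$$b\rho_t-a\theta\rho_{t-1}=bq_t+(a\alpha-2\zeta)\rho_{t-1},$$
summing (1) gives
$$\begin{aligned}\frac{V_T-V_{t_0}}\gamma+S\le{}&\frac b2\sum q_t\|d_t\|^2+\frac{a\alpha}2\sum\rho_{t-1}\|d_t\|^2\\&-\frac\zeta2\sum(2\rho_{t-1}-aL\gamma)\|d_t\|^2+CH\gamma^2n.\end{aligned}\tag{4}$$

**Step 3: cancellation.** We have $D_1=\nabla f(w^0)$ and
$$D_{t+1}=\theta D_t+\nabla f(v^{t+1})-\nabla f(v^t),\qquad v^{t+1}-v^t=-\gamma(u_t+\zeta d_t).$$
Hence $\|D_t\|\le\theta^{t-1}\|\nabla f(w^0)\|+2LR\le3LR$ for $t\ge t_0$. We apply Lemma 3 with
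$$K=3LR,\qquad\ell=5L\gamma,\qquad\varrho=\frac\epsilon{2\alpha}.$$
These values satisfy $K\le\ell/\alpha$ and $\ell^2/\varrho^2\le25\alpha^4\kappa^2=25c_0^3\alpha\le1$.

Taylor expansion gives
$$E_t=-\alpha D_t-\gamma A_tu_t-\zeta\gamma A_td_t+O(H\gamma^2).$$
Take the inner product of each of the first three terms with $d_t+d_{t+1}=u_{t+1}-u_{t-1}$.

- Because $\langle D_t,d_t\rangle\ge0$ for every $t$, the first term gives at most $\alpha\langle E_t,d_{t+1}\rangle\le2\alpha\ell$.
- The second gives $-\gamma\big(\langle A_tu_t,u_{t+1}\rangle-\langle A_{t-1}u_{t-1},u_t\rangle\big)+O(H\gamma^2)$, whose main part telescopes.
- The third sums to at most $2\zeta L\gamma\sum\|d_t\|^2$.

Lemma 3 now shows that
$$\sum q_t\|d_t\|^2\le\zeta L\gamma\sum\|d_t\|^2+Cc_0^3(\rho_{t_0}+\rho_T+S)+\frac{CK}\alpha+Cn(\alpha\ell+H\gamma^2).$$

**Step 4: conclusion.** Insert this estimate and the first bound of Lemma 3 into (4). The terms proportional to $\zeta$ have a nonpositive sum, because $\rho_{t-1}\ge L\gamma$. Thus
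$$\frac{\Phi_T-\Phi_{t_0}}\gamma+\rho_T-\rho_{t_0}+S\le Cc_0^3(\rho_{t_0}+\rho_T+S)+\frac{CK}\alpha+Cn(\alpha\ell+H\gamma^2).$$
Here $C$ is absolute, and we choose $c_0$ so that $Cc_0^3\le1/2$. We have $\gamma K/\alpha=3LR^2=o(1)$ and $\alpha\ell+H\gamma^2=o(\epsilon)$. Multiplying by $\gamma$ and using (3) gives
$$\gamma n\epsilon/4\le\Delta+o(1)+o(\gamma n\epsilon).$$
Therefore $\tau\le t_0+2+C\Delta/(\gamma\epsilon)$, which is the stated bound. ∎

## Appendix C. Proof of Theorem 2

Multiplying $f$ by a positive constant does not change the iterates. It therefore suffices to construct instances with $L,H,\Delta\le C$ and $\|\nabla f\|\ge\epsilon$ on $\mathcal K_T$, and then to rescale $f$ and $\epsilon$ by constants.

Fix a smooth bounded function $r$, with bounded derivatives, such that $r(y)=y$ on $[-1,1]$. Put $T_*=\epsilon^{-11/6}$. The constant $\Lambda\ge1$ below is chosen in Case IV.

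### Case I: $\gamma\le\epsilon^{5/6}$

Take $f(y)=-r(\epsilon y)$ and $w^0=0$. Up to time $T_*$, all points lie in $[0,1/\epsilon]$, where $|f'|=\epsilon$.

### Case II: $\gamma\ge\sqrt\epsilon$

This construction works for every $\zeta\ge0$, with absolute constants. Let $\chi$ be a smooth function that is supported in $[-1/8,1/8]$ and equals one near zero. Take
$$f(x,y)=\tfrac12x^2+\epsilon^{3/2}\chi(x/\sqrt\epsilon)\sin(y/\sqrt\epsilon).$$
Choose $x_0\in[0,\sqrt\epsilon]$ so that $x_0+\gamma\mathbb Z+\{0,\pm\zeta\gamma\}$ avoids $[-\sqrt\epsilon/8,\sqrt\epsilon/8]$. This is possible because the excluded values have measure at most $3\sqrt\epsilon/4$.

Start at $(x_0,0)$. By induction, all queries have their first coordinate in this set, all queried gradients are horizontal, and the trajectory stays on the $x$-axis. On that axis, $\nabla f=(x,\epsilon\chi(x/\sqrt\epsilon))$ has norm at least $\epsilon$.

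In the remaining cases, $\epsilon^{5/6}<\gamma<\sqrt\epsilon$.

### Case III: $\sqrt\alpha\,\gamma\le\Lambda\epsilon$

Here a gentle slope builds up momentum and prevents the method from turning quickly. Let $J=\lceil\epsilon^{-3/2}\rceil$ and $\varsigma=1/(\gamma T_*)\le\epsilon$. Start at the origin on
$$f(x,y)=\epsilon^{3/2}F_J(x/\sqrt\epsilon)-r(\varsigma y).$$
Up to time $T_*$, the $y$-derivative at every query equals $-\varsigma$. Hence
$$\rho_t\ge\varsigma(1-\theta^t)/\alpha\ge\tfrac12\varsigma\min\{t,1/\alpha\}.$$

Let $\tau_j$ be the first time at which some $x$-coordinate of $v^t$ with index at least $j$ exceeds $\sqrt\epsilon/2$ in absolute value. By Lemma 5, the $x$-coordinates of $w^t$ and $v^t$ with index above $j$ vanish for $t\le\tau_j$. In particular, $\tau_j\ge j$, and $\|\nabla f\|>\epsilon$ on $\mathcal K_T$ for $T\le\tau_{J-1}$. We may therefore assume that $\tau_{J-1}\le T_*$.

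Let $J/2\le j\le J-2$ and $i>j$. Lemma 5 gives $|(M_{\tau_j+k})_i|\le23\epsilon(k+1)$. For $\tau_j+k\le T_*$, it follows that
$$|v_i^{\tau_j+k}|\le\frac{C\gamma\epsilon k^2}{\varsigma\min\{\tau_j,1/\alpha\}}=C\epsilon^{-5/6}k^2\max\Big\{\frac{\gamma^2}{\tau_j},\alpha\gamma^2\Big\}\le C\Lambda^2\epsilon^{7/6}k^2.$$
Thus $\tau_{j+1}-\tau_j\ge c\epsilon^{-1/3}/\Lambda$. Summing over $j$ gives $\tau_{J-1}\ge cT_*/\Lambda$.

### Case IV: $\sqrt\alpha\,\gamma>\Lambda\epsilon$

Here an oscillation across a valley consumes almost all the motion. Start at $(\gamma x_1,0)$ on
$$f(x,y)=\tfrac12x^2-r(\epsilon y).$$
Write $\gamma x_t$ and $\gamma X_t$ for the horizontal components of $w^t$ and $M_t$. For the rest of this appendix, $u_t$ denotes the horizontal component of the unit direction. While the queries satisfy $|y|\le1/\epsilon$, the iteration is
$$X_t=\theta X_{t-1}+x_t-\zeta u_{t-1},\qquad u_t=\frac{X_t}{\sqrt{X_t^2+\mu_t^2}},\qquad x_{t+1}=x_t-u_t,\tag{5}$$
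with $X_0=u_0=0$, $\mu_t=\mu(1-\theta^t)$ and $\mu=\epsilon/(\alpha\gamma)$.

Take $n$ and the cycle from Lemma 4. We have $n\le\alpha^{-1/2}\le\gamma/\epsilon\le\epsilon^{-1/2}$, so $\gamma n\le1$. Any start with $|x_1|\le Cn$ therefore has $\Delta\le C$. It remains to find such a start for which the solution of (5) satisfies
$$\gamma\sum_{t\le T_*}\min\{1,\mu_t/|X_t|\}=o(1/\epsilon).\tag{6}$$
The left side bounds the vertical distance traveled. So (6) keeps the trajectory and its convex hull in the strip where $|\partial_yf|=\epsilon$.

Define the deviations from the cycle by $z_t=X_t-\bar X_t$, $\psi_t=x_t-\bar x_t$ and $e_t=u_t-\bar u_t$. They obey
$$z_t=\theta z_{t-1}+\psi_t-\zeta e_{t-1},\qquad\psi_{t+1}=\psi_t-e_t.\tag{7}$$
Whenever $\bar u_tX_t>0$, we also have $|e_t|\le\mu_t^2/(2X_t^2)$.

**1) Suppose $\mu\le\mu_0$,** where $\mu_0$ is a small constant. We show that the cycle traps the trajectory.

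Take $x_1=n/2$. Then $\psi_1=0$, $|z_1|=|\theta W-\zeta|\le W$ and $X_1\ge\bar X_1/2$. Put $\omega=\alpha W/8\ge c/n$ and $t_1=\lceil4/\alpha\rceil\le Cn^2$. Let $t_*\le\infty$ be the first time with $|\psi_t|>2\omega$. We claim that, for $1\le t<t_*$,
$$|z_t|\le W,\qquad\bar u_tX_t\ge\tfrac14(1-\theta^t)|\bar X_t|,\qquad|e_t|\le\frac{8\mu^2}{\bar X_t^2}\le\frac\omega4.\tag{8}$$
The third assertion follows from the second when $\mu_0$ is small, and all three hold at $t=1$. If they hold before a time $t\ge2$, then (7) gives
$$|z_t|\le\theta^{t-1}W+\tfrac12(1-\theta^{t-1})W.$$
Since $|\bar X_t|\ge W$ and $1-\theta^t\le2(1-\theta^{t-1})$, they hold at $t$.

By Lemma 4, the sum of $|e_t|$ over at most $t_1+4n$ consecutive times in $[1,t_*)$ is at most $C\mu^2/n$. Fix $\mu_0$ so that this is at most $\omega/4$.

We next show that a large positive deviation cannot grow over a period. Suppose that $t\equiv1\pmod{2n}$, $t+2n\le t_*$ and $\psi_t\ge\omega$. Since $\psi_1=0$, we have $t>t_1+1$. Moreover, $\psi_s-\zeta e_{s-1}\ge\omega/2$ for $t-t_1<s<t+2n$. By (7),
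$$z_s\ge-\theta^{t_1}W+(1-\theta^{t_1})W/16\ge0\qquad(t\le s<t+2n).$$
For $t\le s<t+n$, this gives $X_s\ge\bar X_s\ge|X_{s+n}|$. Since $\mu_s\le\mu_{s+n}$, we get $e_s+e_{s+n}=u_s+u_{s+n}\ge0$. Hence $\psi_{t+2n}\le\psi_t$.

Now suppose that $t_*<\infty$ and $\psi_{t_*}>2\omega$. The last $t\le t_*$ with $t\equiv1\pmod{2n}$ has $\psi_t\ge7\omega/4$. One period earlier, $\psi$ is at least $\omega$, and hence at least $7\omega/4$ by the preceding paragraph. Repeating this argument contradicts $\psi_1=0$.

If $\psi_{t_*}<-2\omega$, reverse all signs and use the times $t\equiv n+1\pmod{2n}$. This contradicts $|\psi_{n+1}|\le\omega/4$. Therefore $t_*=\infty$.

By (8) and Lemma 4, the left side of (6) is at most
$$C\gamma\mu(T_*+n)\frac{\ln(2n)}{n^2}\le C\epsilon T_*\ln(1/\epsilon)=o(1/\epsilon).$$

**2) Suppose $\mu>\mu_0$.** We select $x_1$ by nested intervals.

Put $Q=n/\mu$. Then $Q\ge\Lambda\sqrt{b/8}$ and $n\ge\mu_0Q$. Let $k$ be an odd integer in $[Q^{3/8},Q^{3/8}+2]$, and put $N=kn$. By choosing $\Lambda$ large, we can make $k$ as large as needed, and $k/n$ and $k^5/Q^2$ as small as needed. In particular, $\alpha N\le1$ and $\theta^N\ge1/4$. Define
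$$G=\frac{1-\theta^N}\alpha\in[N/2,N],\qquad\lambda_t=\frac{1-\theta^t}{1-\theta^N}.$$

Divide time into blocks of length $N$, and reverse all signs after each block. The system (5) is odd, and the cycle changes sign after $N$ steps. So every block obeys (5) and (7) in local time $0\le t\le N$, with $0<\mu_t\le\mu$ for $t\ge1$.

Associate with each block the number $\phi=G\psi_1+(1+\theta^N)W$. Since $z_0=X_0+W$ and $\zeta|e_0|\le1$, solving (7) gives
$$X_t=Y_t+\lambda_t\phi+\eta_t,\qquad Y_t:=\bar X_t+(1-2\lambda_t)W,\tag{9}$$
where
$$|\eta_t|\le|X_0|+1+(N+1)\sum_{1\le s<t}|e_s|.$$

We have $Y_N=0$. For some constant $c_1\in(0,1]$, we also have
$$\bar u_tY_t\ge c_1|\bar X_t|/k\qquad(1\le t<N).$$
To verify this, consider three ranges of $t$.

- If $t<n$, then $\bar u_t=1$ and $\lambda_t\le2/k\le1/2$, so $Y_t\ge\bar X_t$.
- If $n\le t\le N-n+1$, then $\lambda_t\ge t/N$ and $1-\lambda_t\ge(N-t)/(4N)$. Thus $|1-2\lambda_t|\le1-c/k$, and we use $W\le|\bar X_t|$.
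- If $N-n+1<t<N$, then $\bar u_t=1$. Lemma 4 gives $\bar X_t-W\ge(n-2)/4\ge W/8$, so $Y_t\ge\bar X_t-W\ge\bar X_t/9$.

Put $\delta=c_1W/(4k)$. Call a block *admissible* if $|\phi|\le\delta$ and $|X_0|\le2\mu\sqrt{k/b}$. In an admissible block,
$$|\eta_t|\le\delta/2\quad(1\le t\le N),\qquad\bar u_tX_t\ge\frac{c_1|\bar X_t|}{2k}\quad(1\le t<N).\tag{10}$$
We prove this by induction. The first bound at time $t$ implies the second, by (9). If the second holds before time $t$, then Lemma 4 gives $\sum_{1\le s<t}|e_s|\le Ck^3/Q^2$. Hence
$$|X_0|+1+(N+1)\sum_{1\le s<t}|e_s|\le C\,\frac nk\Big(\frac{k^{3/2}}Q+\frac kn+\frac{k^5}{Q^2}\Big)\le\frac\delta2,$$
which is the first bound at time $t$.

The next block starts with $\psi_1'=-\psi_{N+1}$. By (7), its parameter $\phi'$ satisfies
$$\big|\phi'-2(1+\theta^N)W+G(1-u_N)\big|\le|\phi|+G\sum_{1\le s<N}|e_s|\le2\delta.$$
Together with $X_N=\phi+\eta_N$, this has three consequences.

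- If $\phi=\delta$, then $X_N\ge\delta/2$ and $G(1-u_N)\le Cnk^3/Q^2\le\delta$. Hence $\phi'>\delta$.
- If $\phi=-\delta$, then $u_N<0$ and $G(1-u_N)\ge kn/2$. Hence $\phi'<-\delta$.
- If $|\phi'|\le\delta$, then $W\le G(1-u_N)\le5W$, so $b/(4k)\le1-u_N\le1$. Thus $|X_N|\le\mu/\sqrt{1-u_N}\le2\mu\sqrt{k/b}$, and the next block is admissible.

The first block has $X_0=0$. It is admissible on the compact interval of values $x_1$ for which $\phi\in[-\delta,\delta]$, and $|x_1|\le Cn$ on this interval. The trajectory depends continuously on $x_1$, because $\mu_t>0$.

Suppose that a block is admissible on a compact interval which $\phi$ maps onto $[-\delta,\delta]$. By the first two consequences and the intermediate value theorem, some compact subinterval is mapped by $\phi'$ onto $[-\delta,\delta]$. By the third, the next block is admissible there. A point common to these nested intervals makes every block admissible.

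For this start, (10) and Lemma 4 bound each block's contribution to (6) by
$$\gamma\big(1+Ck^2\ln(2n)/Q\big)\le C\gamma\ln(1/\epsilon).$$
Finally, $\gamma=Qn\epsilon/(\alpha n^2)$ lies between $Qn\epsilon$ and $CQn\epsilon$. Since $\gamma\le\sqrt\epsilon$ and $n\ge\mu_0Q$, we obtain $Q\le C\epsilon^{-1/4}$. Consequently,
$$\gamma/N\le C\epsilon Q^{5/8}\le C\epsilon^{27/32}.$$
The left side of (6) is therefore at most $C(T_*\epsilon^{27/32}+1)\ln(1/\epsilon)$. This is $o(1/\epsilon)$, because $27/32>5/6$. ∎

## Appendix D. Proof of Theorem 3

Step 1 of Appendix B applies unchanged. For $t_0<t<\tau$, the relations $\theta\ge1/2$ and $\alpha^2\kappa=1$ give
$$\theta\rho_{t-1}\ge\frac\epsilon{4\alpha}\ge\frac{\zeta\alpha\kappa\epsilon}{2+4\zeta}=\zeta L\gamma.$$
Since $b\le0$, the bracket in (1) is nonpositive. Also, $H\gamma^2=o(\epsilon)$. Thus $V_t\le V_{t-1}-\gamma\epsilon/4$.

By (3), the total decrease is at most $\Delta+o(1)$. Hence $\tau\le t_0+1+8\Delta/(\gamma\epsilon)$, which is the stated bound. ∎

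## Appendix E. Proof of Theorem 4

We use the rescaling and the function $r$ from Appendix C. Suppose that $T\le\epsilon^{-2}/60$, and note that $\zeta\le T$.

If $\gamma\le30\epsilon$, the function in Case I works, because $\gamma(T+\zeta)\le1/\epsilon$. If $\gamma\ge\sqrt\epsilon$, Case II applies.

Otherwise, take $f(x,y)=x^2/2-r(\epsilon y)$ and start at $(\gamma/8,0)$. While the queries lie in the strip $|y|\le1/\epsilon$, the gradient is affine. Since $\bar v^t=w^t$, we get $m^t=\nabla f(w^t)-\theta^t\nabla f(w^0)$. In units of $\gamma$, the horizontal motion is
$$x_{t+1}=x_t-u_t,\qquad u_t=\frac{P_t}{\sqrt{P_t^2+\nu^2\beta_t^2}},$$
where $P_t=x_t-\theta^t/8$, $\beta_t=1-\theta^t$ and $\nu=\epsilon/\gamma\le1/30$.

We claim that $x_t\in[1/8,3/4]$ for all odd $t$. If this holds at $t$, then $P_t\ge\beta_t/8$, so $u_t\ge19/20$. Next, $P_{t+1}\le-1/5$, so $u_{t+1}\le-19/20$. Thus $x_{t+2}-x_t=|u_{t+1}|-u_t$ has absolute value at most $1/20$. Its sign near the endpoints follows from $\beta_t\le\beta_{t+1}\le2\beta_t$.

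- If $x_t\le1/4$, then $P_t\le1/4$ and $|P_{t+1}|\ge7/10$. Hence $x_{t+2}\ge x_t$.
- If $x_t\ge7/10$, then $P_t\ge23/40$ and $|P_{t+1}|\le17/40$. Hence $x_{t+2}\le x_t$.

This proves the claim. Every vertical step therefore has length at most $\gamma\nu\beta_t/|P_t|\le8\epsilon$. Up to time $T$, all iterates and queries satisfy $0\le y\le8\epsilon(T+\zeta)\le1/\epsilon$. Hence $|\partial_yf|=\epsilon$ on $\mathcal K_T$. ∎

## Appendix F. Proof of Theorem 5

Put
$$\delta^t=g^t-\nabla f(v^t),\qquad \lambda_t=\max\{\|m^t\|,\epsilon\},\qquad k_t=(\lambda_t-\epsilon/2)\|u_t\|^2.$$
Then $k_0=0$ and $k_t\ge\max\{0,\|m^t\|-\epsilon/2\}$. Since $m^t=\lambda_tu_t$, we have $\langle m^t,u_t\rangle=k_t+\frac\epsilon2\|u_t\|^2$ and
$$\langle m^{t-1},u_t\rangle=k_{t-1}+\frac\epsilon2\|u_t\|^2-\frac{\lambda_{t-1}}2\|d_t\|^2+\frac{\lambda_{t-1}-\epsilon}2\big(\|u_t\|^2-\|u_{t-1}\|^2\big).$$
The last term is nonpositive, because either $\lambda_{t-1}=\epsilon$ or $\|u_{t-1}\|=1$. Using $\alpha g^t=m^t-\theta m^{t-1}$ and $\theta\ge1/2$, we obtain
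$$\alpha\langle g^t,u_t\rangle\ge k_t-\theta k_{t-1}+\frac\epsilon4\|d_t\|^2.$$

Apply Lemma 2 with $a=1$ and $b=0$. Since $L\gamma\le\epsilon/(4\alpha)$,
$$\frac{\Phi_t-\Phi_{t-1}}\gamma+\frac{k_t-\theta k_{t-1}}\alpha\le\langle\delta^t,u_{t-1}\rangle+\Big(\|\delta^t\|\|d_t\|-\frac\epsilon{8\alpha}\|d_t\|^2\Big)+C\epsilon.$$
The first term on the right has mean zero. The expression in parentheses is at most
$$\min\{2\|\delta^t\|,\,2\alpha\|\delta^t\|^2/\epsilon\}\le2(\alpha/\epsilon)^{p-1}\|\delta^t\|^p,$$
whose expectation is at most $2\epsilon$. Moreover, $\Phi_0=f(w^0)$ and $\Phi_T\ge\inf f-L\gamma^2/4$. Summing over $t$ gives
$$\frac1T\sum_{t=1}^T\mathbb E\|m^t\|\le\frac{\Delta+L\gamma^2/4}{\gamma T}+C\epsilon\le C\epsilon.$$

The vector von Bahr–Esseen inequality (see Hübler et al., 2025) states that $\mathbb E\|\sum_kZ_k\|^p\le2\sum_k\mathbb E\|Z_k\|^p$ for martingale differences in $\mathbb R^d$ and $1<p\le2$. It yields
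$$\mathbb E\Big\|\alpha\sum_{k=1}^t\theta^{t-k}\delta^k\Big\|\le2\sigma\alpha^{1-1/p}\le2\epsilon.$$
Lemma 1 now gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar v^t)\|\le C\epsilon+\frac{\sqrt{2L\Delta}}{\alpha T}.$$
The last term is $o(\epsilon)$, because $\alpha T\ge\Delta\sqrt H\,\epsilon^{-3/2}$. Substituting the value of $\gamma$ gives the stated bound on $T$. ∎

## Appendix G. Proofs of Technical Lemmas

### G.1 Proof of Lemma 1

Set $v^0=w^0$, $\pi_0=\theta^t$ and $\pi_k=\alpha\theta^{t-k}$ for $1\le k\le t$. These weights sum to one, and $\bar v^t=\sum_k\pi_kv^k$. Expand each $\nabla f(v^k)$ around $\bar v^t$. The linear terms cancel, and the remainder is at most
$$\frac H2\sum_k\pi_k\|v^k-\bar v^t\|^2\le\frac H2\sum_k\pi_k\|v^k-v^t\|^2\le\frac H2(1+2\zeta)^2\gamma^2\sum_k\pi_k(t-k)^2.$$
The last sum is at most $\alpha\sum_{j\ge0}\theta^jj^2\le2/\alpha^2$. ∎

### G.2 Proof of Lemma 2

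The first claim follows by expanding $f(w^{t+1})$ and $f(w^t)$ around $aw^{t+1}+bw^t=w^t-a\gamma u_t$.

For the second, write $A[x,y]=\langle A_tx,y\rangle$ and $A[x]=A[x,x]$. We have $\nabla f(w^t)=\nabla f(v^t)+\zeta\gamma A_tu_{t-1}+O(H\gamma^2)$. Expansion around $w^t$ therefore gives, up to errors $O(H\gamma^3)$,
$$f(w^{t+1})-f(w^t)=-\gamma\langle\nabla f(v^t),u_t\rangle+\gamma^2\big(\tfrac12A[u_t]-\zeta A[u_{t-1},u_t]\big),$$
$$f(w^t)-f(w^{t-1})=-\gamma\langle\nabla f(v^t),u_{t-1}\rangle-a\gamma^2A[u_{t-1}].$$
Add these identities with weights $a$ and $b$. The quadratic terms sum to
$$a\gamma^2\Big(\frac\zeta2A[d_t]+\frac{1-\zeta}2\big(A[u_t]-A[u_{t-1}]\big)\Big).$$
Finally, use $A[d_t]\le L\|d_t\|^2$ and $\|A_t-A_{t-1}\|\le H\gamma$. ∎

### G.3 Proof of Lemma 3

Since the $u_t$ are unit vectors,
$$\langle u_t,d_t\rangle=\tfrac12\|d_t\|^2,\quad\langle u_t,d_{t+1}\rangle=-\tfrac12\|d_{t+1}\|^2,\quad\langle D_t,d_t\rangle=\tfrac12(\rho_t+\rho_{t-1})\|d_t\|^2.\tag{11}$$
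For any vectors $Y_t$, summation by parts gives
$$\sum_{t=1}^n\langle Y_t,d_t\rangle\le\|Y_1\|+\|Y_n\|+\sum_{t=1}^{n-1}\|Y_{t+1}-Y_t\|.\tag{12}$$
The choice $Y_t=D_t$ proves the first claim.

For the second claim, substitute $D_{t+1}=\rho_{t+1}d_{t+1}+q_{t+1}u_t$ and $D_t=\rho_{t-1}d_t+q_tu_t$. Using (11), we obtain
$$\langle E_t,d_t+d_{t+1}\rangle=\langle D_{t+1},d_{t+1}\rangle-\langle D_t,d_t\rangle+\tfrac32\big(q_t\|d_t\|^2+q_{t+1}\|d_{t+1}\|^2\big)-Z_t,$$
where
$$Z_t=(q_{t+1}-q_t)\big(\|d_{t+1}\|^2-\|d_t\|^2\big)+\tfrac12(q_t+q_{t+1})\|d_{t+1}-d_t\|^2.$$
Summing over $1\le t<n$ leaves boundary terms of size $O(K)$. It remains to bound $\sum|Z_t|$.

Put $s_t=\|D_t\|\|d_t\|$ and $\omega_t=\ell+s_t+s_{t+1}$. The same substitution gives
$$E_t=\rho_t(d_{t+1}-d_t)+q_{t+1}d_{t+1}+q_td_t+(q_{t+1}-q_t)u_t.$$
Taking the inner product with $u_t$ and using (11) yields $|q_{t+1}-q_t|\le\omega_t$. Since $|q_t|\le\|D_t\|$, the displayed identity then gives $\rho_t\|d_{t+1}-d_t\|\le2\omega_t$. Also,
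$$|q_t+q_{t+1}|=|\rho_{t+1}-\rho_{t-1}|\le\|M_{t+1}+M_{t-1}\|=\|2M_t+E_t\|\le3\rho_t.$$
These bounds imply $|Z_t|\le14\omega_t^2/\rho_t$. By (11), $s_t^2\le\|D_t\|^2\langle D_t,d_t\rangle/\varrho$. Hence
$$\sum_{t=1}^{n-1}|Z_t|\le\frac C{\varrho^2}\Big(\ell^2\sum_{t=1}^{n-1}\rho_t+\sum_{t=1}^n\|D_t\|^2\langle D_t,d_t\rangle\Big).$$
By (12) with $Y_t=\|D_t\|^2D_t$, the last sum is at most $2K^3+6\ell\sum_{t=1}^n\|D_t\|^2$. One more summation by parts gives
$$\sum_{t=1}^n\|D_t\|^2=\langle D_n,M_n\rangle-\langle D_1,M_0\rangle-\sum_{t=1}^{n-1}\langle E_t,M_t\rangle\le K(\rho_0+\rho_n)+\ell\sum_{t=1}^{n-1}\rho_t.$$
Combining these estimates proves the second claim. ∎

### G.4 Proof of Lemma 4

Put $\bar g_t=\bar x_t-\zeta\bar u_{t-1}$. Then $|\bar g_t|\le n$ and $\bar g_{t+n}=-\bar g_t$. The solution is
$$\bar X_t=\frac1{1+\theta^n}\sum_{i=0}^{n-1}\theta^i\bar g_{t-i},$$
so $|\bar X_t|\le n^2$. If $n=1$, then $W=a/(1+\theta)$ and the claims follow directly.

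If $n\ge2$, then $\alpha n^2\le b/2\le1/4$. Summing the recursion over $1\le k\le n$ gives
$$2W=bn+2\zeta-\alpha\sum_{k=0}^{n-1}\bar X_k.$$
The last term has absolute value at most $bn/2$, which proves the bounds on $W$.

Let $B_k=\bar X_k-\bar X_{k-1}$. Then $|B_k|\le2n$ and, for $1\le k\le n$,
$$B_{k+1}-B_k=-1-2\zeta\mathbf 1_{\{k=1\}}-\alpha B_k\le-\tfrac12.$$
Thus $B_k$ is decreasing, and the same formula shows that its increments increase. So $B_1,\dots,B_{n+1}$ is a convex sequence with $B_1+B_{n+1}=0$. It follows that $\sum_{k=2}^nB_k\le0$, that is, $\bar X_1\ge\bar X_n=W$.

The sequence $\bar X_k-(k-1)(n-k)/4$ is concave on $1\le k\le n$ and is at least $W$ at both endpoints. It is therefore at least $W$ throughout. In particular, $\bar X_k\ge cn\min\{k,n+1-k\}$, which gives the two sum bounds. ∎
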